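\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bLambda}{\boldsymbol\Lambda}
\newcommand{\df}{\,\mathrm d}
\newcommand{\ex}{\mathrm e}
\newcommand{\im}{\mathrm i}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

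\title[The Akhiezer iteration and the maximum principle]{The Akhiezer iteration, Sylvester matrix equations and the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short proof is given of the convergence theorem behind the two inverse-free Sylvester solvers of Ballew, Trogdon and Wilber. The theorem concerns expansions of analytic functions in polynomials orthonormal on finitely many real intervals, for a weight that is a positive analytic function times endpoint factors with exponents $\pm1/2$. It gives a geometric error bound for diagonalizable matrices whose eigenvalues lie on or near the intervals and avoid their endpoints. The original proof rests on Riemann--Hilbert asymptotics. Here these are replaced by one quadratic identity, the Cauchy--Schwarz inequality and the maximum principle, with no added hypothesis and no loss in the rate.
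\end{abstract}
\maketitle

\section{Introduction}\label{sect:intro}
The Sylvester matrix equation
\begin{equation}\label{eq:sylv}
\bX\bA-\bB\bX=\bC,\qquad \bA\in\C^{n\times n},\quad \bB\in\C^{m\times m},\quad \bX,\bC\in\C^{m\times n},
\end{equation}
can be solved using only products with $\bA$ and $\bB$ when their spectra lie on or near known, separated real intervals. Ballew, Trogdon and Wilber \cite{BTW} give two methods of this kind. Both use the Akhiezer iteration \cite{BT}, which evaluates a matrix function $f(\bM)$ by expanding $f$ in polynomials $p_j$ that are orthonormal on a union of intervals $\Sigma$. Method 1 expands the sign function, and Method 2 expands $1/z$.

The main theoretical result of \cite{BTW} is the convergence theorem in Section 3.4 of that paper. Suppose that the weight has the form \eqref{eq:weight} below, that $f$ is analytic and bounded where the Green's function of $\Sigma$ is less than $\log\varrho$, and that $\bM$ is diagonalizable with spectrum in the interior of $\Sigma$. The theorem asserts that the sum $\bF_k$ of the first $k$ terms satisfies
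\begin{equation}\label{eq:rate}
\|f(\bM)-\bF_k\|_2\leq C\varrho^{-k}.
\end{equation}
Its difficulty is contained in two estimates that are quoted from \cite{BT}: the polynomials $p_j$ are bounded in the interior of $\Sigma$, uniformly in $j$, and their weighted Cauchy integrals decay at the rate set by the Green's function.

Here, we prove both estimates directly. We deduce \eqref{eq:rate} and its extension to eigenvalues off $\Sigma$ (Theorem~\ref{thm:main}), and then the solution formulae and error bounds for the two methods (Corollaries~\ref{cor:sign} and~\ref{cor:inv}). Beyond elementary complex analysis and linear algebra, we use only the basic properties of the Green's function and the maximum principle for subharmonic functions. As in the theorem being reproved, the coefficients and the arithmetic are taken to be exact.

\subsection{An approach based on a quadratic identity}
The Chebyshev polynomials are bounded on $[-1,1]$ because of Pell's identity
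\[
T_j(z)^2-(z^2-1)U_{j-1}(z)^2=1,
\]
whose left-hand side is a sum of two squares on that interval. Near each component $[\beta,\gamma]$ of $\Sigma$, we form an analogous expression
\[
E_j=(\phi p_j)^2-(z-\beta)(z-\gamma)s_j^2,
\]
where $\phi$ is the analytic part of the weight and $s_j$ is analytic. In general $E_j$ is not constant, but we only need it to be bounded. It turns out to be a fixed linear combination of $q_j^2$ and $p_jq_j$, where $q_j$ is the Cauchy integral of $p_j$. Orthonormality alone bounds both $q_j$ and $p_jq_j$ by $1/\dist(z,\Sigma)$. So $E_j$ is bounded on a fixed curve around $[\beta,\gamma]$, and the maximum principle bounds it on the interval.

\subsection{Related work}
The two estimates appear as \cite[Lemma 4.2]{BT}. They are read off there from the strong asymptotics of Ding and Trogdon \cite{DT}, which require a steepest descent analysis of a matrix Riemann--Hilbert problem, a Szeg\H o function, and theta functions on a hyperelliptic surface. See also \cite{Yattselev}, and \cite{Trogdon} for non-analytic weights. Asymptotics on several intervals go back to Akhiezer and Tomchuk \cite{AT} and Widom \cite{Widom}. All of these works give far more information than an upper bound. In the other direction, the Bernstein--Walsh theorem \cite{Walsh} and polynomial bounds on the growth of $p_j$ give any rate slower than $\varrho^{-1}$, but not \eqref{eq:rate} itself.

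The closest antecedents of our argument are the Pell-type equations for orthogonal polynomials with special algebraic weights on several intervals, due to Akhiezer \cite{Akhiezer} and Peherstorfer \cite{Peherstorfer}; see also \cite{CL}. For those weights, the analog of $E_j$ is a polynomial of bounded degree. A pointwise bound for one weight can then be carried to nearby weights by Korous's comparison argument \cite[Theorem 7.1.3]{Szego}. Multiplying $q_j$ by a square root to simplify its jump is the starting point of Nuttall's method \cite{Nuttall}. The formula for $p_jq_j$ in Lemma~\ref{lem:basic} is standard in Pad\'e approximation. The passage from the two estimates to the error bounds follows \cite{BT,BTW}. Our contribution is the proof of Lemma~\ref{lem:key}, which bounds $E_j$ on a fixed curve without identifying it, and so treats all weights \eqref{eq:weight} at once. We have not found this step in the literature.

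\subsection{Organization}
Section~\ref{sect:notation} fixes notation and records two classical lemmas. Section~\ref{sect:conv} proves the convergence theorem. Sections~\ref{sect:sign} and~\ref{sect:inv} apply it to Methods 1 and 2, and Section~\ref{sect:discussion} comments on the scope of the argument.

\section{Orthogonal polynomials and the Akhiezer iteration}\label{sect:notation}
\subsection{Orthogonal polynomials and Cauchy integrals}
Let $\Sigma=\bigcup_{\ell=1}^{g+1}[\beta_\ell,\gamma_\ell]$ with $\beta_1<\gamma_1<\beta_2<\dots<\gamma_{g+1}$. Throughout, as in \cite{BTW}, the weight is
\begin{equation}\label{eq:weight}
w(x)=h_\ell(x)(x-\beta_\ell)^{c_\ell/2}(\gamma_\ell-x)^{d_\ell/2},\qquad x\in(\beta_\ell,\gamma_\ell),\quad c_\ell,d_\ell\in\{-1,1\},
\end{equation}
where $h_\ell$ is positive on $[\beta_\ell,\gamma_\ell]$ and analytic in a neighborhood of it, and $\int_\Sigma w(x)\df x=1$. Let $(p_j)_{j=0}^\infty$ be the real orthonormal polynomials for $w$, with $\deg p_j=j$, and set
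\[
q_j(z)=\int_\Sigma\frac{p_j(x)w(x)}{z-x}\df x,\qquad z\notin\Sigma.
\]
In the notation of \cite{BTW}, $q_j=-2\pi\im\,\mathcal C_\Sigma[p_jw]$.

\begin{lemma}\label{lem:basic}
For $j\geq0$ and $z\notin\Sigma$,
\[
|q_j(z)|\leq\frac1{\dist(z,\Sigma)},\qquad |p_j(z)q_j(z)|\leq\frac1{\dist(z,\Sigma)}.
\]
In particular, $q_j(z)=O(|z|^{-j-1})$ as $z\to\infty$.
\end{lemma}
\begin{proof}
The first bound holds because $\int_\Sigma|p_j|w\df x\leq1$ by Cauchy--Schwarz. As a function of $x$, the quotient $(p_j(z)-p_j(x))/(z-x)$ is a polynomial of degree less than $j$, so it is orthogonal to $p_j$. This says that
\[
p_j(z)q_j(z)=\int_\Sigma\frac{p_j(x)^2w(x)}{z-x}\df x,
\]
which gives the second bound. Dividing it by $|p_j(z)|$ gives the last claim.
\end{proof}

\subsection{The Green's function}
Let $G$ be the Green's function of the complement of $\Sigma$ with pole at infinity, written $\re\mathfrak g$ in \cite{BTW}. We use the following standard facts \cite[Chapters 3 and 4]{Ransford}. The function $G$ is continuous on $\C$, zero on $\Sigma$, and positive and harmonic off $\Sigma$. Moreover, $G(z)=\int\log|z-t|\df\mu(t)+\mathrm{const}$ for a probability measure $\mu$ on $\Sigma$. Hence $G(z)=\log|z|+O(1)$ at infinity, and
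\begin{equation}\label{eq:vertical}
G(x+\im y)\geq G(x),\qquad x,y\in\mathbb R.
\end{equation}
For $\varrho>1$, the bounded open set
\[
B_\varrho=\{z\in\C:\ex^{G(z)}<\varrho\}
\]
contains $\Sigma$. It need not be connected. The next lemma is the Bernstein--Walsh inequality, with negative exponents allowed.

\begin{lemma}\label{lem:BW}
Let $u$ be analytic off $\Sigma$, with $u(z)=O(|z|^N)$ at infinity for some $N\in\mathbb Z$. If $\limsup_{z\to x}|u(z)|\leq K$ for every $x\in\Sigma$, then $|u|\leq K\ex^{NG}$ off $\Sigma$.
\end{lemma}
\begin{proof}
The function $\log|u|-NG$ is subharmonic off $\Sigma$. It is bounded above near infinity, so it extends subharmonically to that point. Its upper limits on $\Sigma$ are at most $\log K$, and the maximum principle applies.
\end{proof}

\subsection{The Akhiezer iteration}
For $f$ analytic near $\Sigma$, define
\[
\alpha_j=\int_\Sigma f(x)p_j(x)w(x)\df x,\qquad f_k=\sum_{j=0}^{k-1}\alpha_jp_j.
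\]
The $k$th Akhiezer iterate for a square matrix $\bM$ is $\bF_k=f_k(\bM)$. As usual, $f(\bM)$ is defined by the Cauchy integral of $f$ against the resolvent, and it equals $\bV f(\bLambda)\bV^{-1}$ when $\bM=\bV\bLambda\bV^{-1}$ with $\bLambda$ diagonal. We write $\sigma(\bM)$ for the spectrum and $\kappa(\bV)=\|\bV\|_2\|\bV^{-1}\|_2$.

\begin{definition}[\cite{BT}]
A matrix is \emph{generic} if it is diagonalizable and no endpoint of $\Sigma$ is an eigenvalue.
\end{definition}

\section{Convergence of the iteration}\label{sect:conv}
\subsection{Bounds on the intervals}
Let $R(z)=\prod_{\ell=1}^{g+1}(z-\beta_\ell)(z-\gamma_\ell)$. The following lemma is the step that replaces the asymptotic analysis.

\begin{lemma}\label{lem:key}
There is a constant $K$, depending only on $w$, such that for all $j\geq0$ and $x\in\Sigma$,
\[
|R(x)p_j(x)|\leq K,\qquad \limsup_{z\to x,\ z\notin\Sigma}|R(z)q_j(z)|\leq K.
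\]
\end{lemma}
\begin{proof}
Fix a component $I=[\beta,\gamma]$ of $\Sigma$ and drop the index $\ell$. Let $r(z)=\sqrt{z-\beta}\sqrt{z-\gamma}$, which is analytic off $I$ and behaves like $z$ at infinity. On $I$ we have
\[
w=\frac{\phi}{\pi|r|},\qquad \phi(z)=\pi h(z)(z-\beta)^{(c+1)/2}(\gamma-z)^{(d+1)/2}.
\]
The exponents in $\phi$ are $0$ or $1$, so $\phi$ is analytic near $I$ and real on $I$. Choose $\delta>0$ so that $\phi$ is analytic near $D=\{z:\dist(z,I)\leq\delta\}$ and the other components of $\Sigma$ are at distance at least $2\delta$ from $I$.

The arcsine integral $\frac1\pi\int_I\frac{\mathrm dx}{(z-x)|r(x)|}=\frac1{r(z)}$ shows that
\begin{equation}\label{eq:split}
rq_j=\phi p_j+rs_j\qquad\text{on }D\setminus I,
\end{equation}
where
\[
s_j(z)=\frac1\pi\int_I\frac{\phi(x)p_j(x)-\phi(z)p_j(z)}{z-x}\,\frac{\mathrm dx}{|r(x)|}+\int_{\Sigma\setminus I}\frac{p_j(x)w(x)}{z-x}\df x.
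\]
The singularity at $z=x$ in the first integrand is removable, so $s_j$ is analytic near $D$ and real on $I$. Since $r^2$ is a polynomial, the function
\[
E_j=(\phi p_j)^2-r^2s_j^2
\]
is also analytic near $D$. Factoring it and using \eqref{eq:split} gives
\[
E_j=rq_j\,(2\phi p_j-rq_j)=2r\phi\,(p_jq_j)-r^2q_j^2\qquad\text{on }D\setminus I.
\]
On $\partial D$ we have $\dist(z,\Sigma)=\delta$. By Lemma~\ref{lem:basic} and the maximum principle,
\begin{equation}\label{eq:KI}
\max_D|E_j|\leq K_I^2:=\max_{\partial D}\left(\frac{2|r\phi|}{\delta}+\frac{|r|^2}{\delta^2}\right),
\end{equation}
and $K_I$ does not depend on $j$.

On $I$ we have $r^2=-|r|^2$, so $E_j=(\phi p_j)^2+|r|^2s_j^2$ is a sum of two real squares. Therefore
\begin{equation}\label{eq:onI}
|\phi p_j|\leq K_I,\qquad |rs_j|\leq K_I\qquad\text{on }I.
\end{equation}
By \eqref{eq:split}, the upper limit of $|rq_j|$ at each point of $I$ is at most $2K_I$. Finally, $R/\phi$ and $R/r$ are bounded near $I$, because $h>0$ on $I$ and $R$ vanishes at $\beta$ and $\gamma$. This proves both bounds on $I$, and $\Sigma$ has finitely many components.
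\end{proof}

\begin{remark}
For the Chebyshev weight on $[-1,1]$ and $j\geq1$, we have $\phi=1$, $p_j=\sqrt2\,T_j$ and $s_j=-\sqrt2\,U_{j-1}$. Pell's identity then says that $E_j=2$.
\end{remark}

\subsection{Bounds in the plane}
Set $\omega=\ex^{(2g+2)G}/|R|$. This function is continuous away from the endpoints of $\Sigma$ and bounded near infinity. The next lemma therefore contains \cite[Lemma 4.2]{BT}.

\begin{lemma}\label{lem:plane}
For all $j\geq0$,
\[
|p_j|\leq K\omega\,\ex^{jG}\quad\text{off the endpoints of }\Sigma,\qquad |q_j|\leq K\omega\,\ex^{-jG}\quad\text{off }\Sigma.
\]
\end{lemma}
\begin{proof}
On $\Sigma$, the first bound is Lemma~\ref{lem:key}. Off $\Sigma$, apply Lemma~\ref{lem:BW} to $Rp_j$ and to $Rq_j$, with $N=2g+2+j$ and $N=2g+2-j$ respectively. Its hypotheses hold by Lemmas~\ref{lem:basic} and~\ref{lem:key}.
\end{proof}

\subsection{Coefficient decay and the error bound}
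We treat two kinds of function:
\begin{enumerate}
\item[(a)] $\varrho>1$, and $f$ is analytic in $B_\varrho$ with $|f|\leq M$ there;
\item[(b)] $0\notin\Sigma$, $\varrho=\ex^{G(0)}$, $f(z)=1/z$ and $M=1$.
\end{enumerate}
In case (b), $f$ is analytic in $B_\varrho$ but unbounded.

\begin{lemma}\label{lem:coeff}
In either case, $|\alpha_j|\leq CM\varrho^{-j}$ for all $j\geq0$, where $C$ depends only on $w$ and $\varrho$ in case \textup{(a)}, and only on $w$ in case \textup{(b)}.
\end{lemma}
\begin{proof}
In case (b), $\alpha_j=-q_j(0)$, and Lemma~\ref{lem:plane} gives the bound with $C=K\omega(0)$.

In case (a), we integrate over $\partial B_t$ for $t$ slightly less than $\varrho$. These boundaries are smooth and have uniformly bounded length, even if $\partial B_\varrho$ passes through a critical point of $G$. Indeed, the compact set $\{G=\log\varrho\}$ is covered by finitely many small discs, each with a conformal coordinate $\zeta$ in which $G=\log\varrho+\re\zeta^N$ for some $N\geq1$. The nonzero level sets of $\re\zeta^N$ are smooth algebraic curves of degree $N$, so their lengths in a disc are uniformly bounded. Thus there are $L$ and $W$ such that, for all $t<\varrho$ close to $\varrho$, the length of $\partial B_t$ is at most $L$ and $\omega\leq W$ on $\partial B_t$.

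Inserting Cauchy's formula for $f$ into the definition of $\alpha_j$ gives
\[
\alpha_j=\frac1{2\pi\im}\int_{\partial B_t}f(z)q_j(z)\df z.
\]
By Lemma~\ref{lem:plane}, $|\alpha_j|\leq(2\pi)^{-1}LWKM\,t^{-j}$. Now let $t\uparrow\varrho$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $w$ have the form \eqref{eq:weight}, let $f,\varrho,M$ satisfy \textup{(a)} or \textup{(b)}, and let $\bM$ be a square matrix with $\sigma(\bM)\subset B_\varrho$. Then $\bF_k\to f(\bM)$. If $\bM=\bV\bLambda\bV^{-1}$ is generic, then for all $k\geq0$,
\begin{equation}\label{eq:main}
\|f(\bM)-\bF_k\|_2\leq C'M\kappa(\bV)\frac{\theta^k}{1-\theta},\qquad \theta=\varrho^{-1}\max_{\lambda\in\sigma(\bM)}\ex^{G(\lambda)}<1.
\end{equation}
Here $C'=CK\max_{\lambda\in\sigma(\bM)}\omega(\lambda)$, which in case \textup{(a)} is independent of $f$. If $\sigma(\bM)\subset\Sigma$, then $\theta=\varrho^{-1}$.
\end{theorem}
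\begin{proof}
By Lemmas~\ref{lem:plane} and~\ref{lem:coeff}, at every $z$ other than an endpoint,
\begin{equation}\label{eq:term}
|\alpha_jp_j(z)|\leq CKM\omega(z)\left(\ex^{G(z)}/\varrho\right)^j.
\end{equation}
So $f_k$ converges locally uniformly in $B_\varrho$ away from the endpoints. By the maximum principle on a small disc about each endpoint, it converges locally uniformly in all of $B_\varrho$, to an analytic function $F$.

The difference $F-f$ is orthogonal to every $p_j$, so it vanishes on $\Sigma$ by the Weierstrass approximation theorem. Each component of $B_\varrho$ contains an interval of $\Sigma$: otherwise $G$ would be harmonic on that component and equal to $\log\varrho$ on its boundary, hence equal to $\log\varrho$ inside it. Therefore $F=f$ in $B_\varrho$. The Cauchy integral definition of $f(\bM)$ now gives $\bF_k\to f(\bM)$.

If $\bM$ is generic, then
\[
\|f(\bM)-\bF_k\|_2\leq\kappa(\bV)\max_{\lambda\in\sigma(\bM)}\sum_{j=k}^\infty|\alpha_jp_j(\lambda)|,
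\]
and summing \eqref{eq:term} gives \eqref{eq:main}.
\end{proof}

Case (a) with $\sigma(\bM)\subset\Sigma$ is the theorem of \cite[Section 3.4]{BTW}. Case (a) with a general spectrum is the bound in \cite[Appendix A.1]{BTW}, where $\theta$ is written $\ex^{\nu(z_*;\bM)}$. Case (b) contains the theorem on linear systems in \cite[Section 4.2]{BTW}.

\section{Method 1: expanding the sign function}\label{sect:sign}
Choose a gap $(\gamma_\ell,\beta_{\ell+1})$ of $\Sigma$, and call the parts of $\Sigma$ on its two sides $\Sigma_+$ and $\Sigma_-$, in either order. Let $z^*$ maximize $G$ on the gap and set $\varrho=\ex^{G(z^*)}$. By \eqref{eq:vertical}, the line $\re z=z^*$ does not meet $B_\varrho$. Define $\sign(z)=\pm1$ on the side of this line containing $\Sigma_\pm$. Then $f=\sign$ satisfies (a) with $M=1$. The iterates of Method 1 are\footnote{The factor $\frac12$ is present in the algorithms of \cite{BTW}, but is omitted from the solution formula at the start of Section 3 there.}
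\[
\bX_k=\frac12\sum_{j=0}^{k-1}\alpha_j\,[p_j(\bH)]_{21},\qquad \bH=\begin{pmatrix}\bA&\mathbf 0\\ \bC&\bB\end{pmatrix},
\]
where $[\,\cdot\,]_{21}$ denotes the lower left $m\times n$ block. The use of $\bH$ goes back to Roberts \cite{Roberts}.

\begin{corollary}\label{cor:sign}
Suppose that $\sigma(\bA),\sigma(\bB)\subset B_\varrho$, with $\sign=1$ on $\sigma(\bA)$ and $\sign=-1$ on $\sigma(\bB)$. Then $\bX_k$ converges to the solution $\bX$ of \eqref{eq:sylv}. If $\bA$ and $\bB$ are generic, with eigenvector matrices $\bV_\bA$ and $\bV_\bB$, then
\[
\|\bX_k-\bX\|_2\leq C'\,\frac{\kappa(\bV_\bA)+\kappa(\bV_\bB)}2\,\|\bX\|_2\,\frac{\theta^k}{1-\theta},
\]
where $C'$ and $\theta$ are those of Theorem~\ref{thm:main} for the spectrum $\sigma(\bA)\cup\sigma(\bB)$. If this set lies in the interior of $\Sigma$, then $\theta=\ex^{-G(z^*)}$.
\end{corollary}
\begin{proof}
The spectra are disjoint, so $\bX$ exists and is unique. Equation \eqref{eq:sylv} says that
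\[
\bH=\begin{pmatrix}\bI&\mathbf 0\\ \bX&\bI\end{pmatrix}\begin{pmatrix}\bA&\mathbf 0\\ \mathbf 0&\bB\end{pmatrix}\begin{pmatrix}\bI&\mathbf 0\\ \bX&\bI\end{pmatrix}^{-1},
\]
so $2\bX_k=[f_k(\bH)]_{21}=\bX f_k(\bA)-f_k(\bB)\bX$. Since $f(\bA)=\bI$ and $f(\bB)=-\bI$,
\[
2(\bX-\bX_k)=\bX\bigl(f(\bA)-f_k(\bA)\bigr)-\bigl(f(\bB)-f_k(\bB)\bigr)\bX.
\]
Apply Theorem~\ref{thm:main} to $\bA$ and to $\bB$.
\end{proof}

\section{Method 2: expanding the reciprocal}\label{sect:inv}
Now let $0\notin\Sigma$, $\varrho=\ex^{G(0)}$ and $f(z)=1/z$, as in (b). The Sylvester operator $\mathcal S\bY=\bY\bA-\bB\bY$ has spectrum
\[
\sigma(\mathcal S)=\{\lambda-\lambda':\lambda\in\sigma(\bA),\ \lambda'\in\sigma(\bB)\}.
\]
The iterates of Method 2 are
\[
\bX_k=\sum_{j=0}^{k-1}\alpha_j\,p_j(\mathcal S)\bC,\qquad \alpha_j=-q_j(0)=2\pi\im\,\mathcal C_\Sigma[p_jw](0).
\]

\begin{corollary}\label{cor:inv}
If $\sigma(\mathcal S)\subset B_\varrho$, then $\bX_k$ converges to the solution $\bX$ of \eqref{eq:sylv}. Suppose also that $\bA$ and $\bB$ are diagonalizable, with eigenvector matrices $\bV_\bA$ and $\bV_\bB$, and that $\sigma(\mathcal S)$ contains no endpoint of $\Sigma$. Then
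\[
\|\bX_k-\bX\|_F\leq C'\kappa(\bV_\bA)\kappa(\bV_\bB)\,\|\bC\|_F\,\frac{\theta^k}{1-\theta},
\]
where $C'$ and $\theta$ are those of Theorem~\ref{thm:main} for the spectrum $\sigma(\mathcal S)$. If this set lies in the interior of $\Sigma$, then $\theta=\ex^{-G(0)}$.
\end{corollary}
\begin{proof}
Since $0\notin B_\varrho$, the operator $\mathcal S$ is invertible and $\bX-\bX_k=(f(\mathcal S)-f_k(\mathcal S))\bC$. Stacking columns turns the Frobenius norm into the Euclidean norm and $\mathcal S$ into $\bM=\bA^T\otimes\bI-\bI\otimes\bB$. When $\bA$ and $\bB$ are diagonalizable, $\bM$ is diagonalized by $\bV_\bA^{-T}\otimes\bV_\bB$, whose condition number is $\kappa(\bV_\bA)\kappa(\bV_\bB)$. Apply Theorem~\ref{thm:main} to $\bM$.
\end{proof}

\begin{remark}
Let $\bA$ and $\bB$ be diagonalizable with $\sigma(\bA)\subset(\beta,1)$ and $\sigma(\bB)\subset(-1,-\beta)$, where $0<\beta<1$. The Green's function of an interval $[a,b]\subset(0,\infty)$ satisfies $\ex^{-G_{[a,b]}(0)}=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. For Method 1, take $\Sigma=[-1,-\beta]\cup[\beta,1]$, so that $G(z)=\frac12G_{[\beta^2,1]}(z^2)$ and $z^*=0$. For Method 2, take $\Sigma=[2\beta,2]$. The two corollaries give, respectively,
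\[
\theta=\sqrt{\frac{1-\beta}{1+\beta}},\qquad \theta=\frac{1-\sqrt\beta}{1+\sqrt\beta},
\]
which are the rates announced in \cite[Section 1]{BTW}.
\end{remark}

\section{Discussion}\label{sect:discussion}
The argument gives slightly more than was needed. The constant $K_I$ in \eqref{eq:KI} is the maximum of an explicit function on a fixed curve, and it is valid from degree zero on. Also, $\phi$ does not vanish at an endpoint where $w$ is unbounded, so \eqref{eq:onI} bounds $p_j$ there as well. Eigenvalues at such endpoints can therefore be allowed in \eqref{eq:main}, with a different constant $C'$.

The argument gives upper bounds only, and it does not replace the asymptotic formulae of \cite{DT} where those are wanted. It uses the analyticity of $h_\ell$ and the exponents $\pm1/2$ to make $E_j$ analytic, so it does not apply as written to the wider class of weights in \cite{Trogdon}. Quadrature error, low-rank compression and the heuristic stopping constants of \cite{BTW} are separate questions that we have not considered.

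\end{document}
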